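# Decoupled Thompson Sampling for Mean-Variance Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian arm has two unknown parameters, and the mean-variance criterion depends on both. The Gaussian Thompson Sampling algorithms of Zhu and Tan (2020) never draw the two jointly. They draw only the mean (MTS), only the variance (VTS), or both independently (MVTS). We determine what such decoupling costs. We prove a regret lower bound for every regular sampler that draws the two parameters independently and is consistent at all risk tolerances. The bound strictly exceeds the Lai–Robbins bound on every instance with positive risk tolerance, and one new algorithm attains it on all instances at once. We also find the true regret of the three existing algorithms, which corrects their published bounds. MVTS has logarithmic regret with an explicit constant, MTS has regret $n\exp(-\Theta(\sqrt{\log n}))$, and VTS has linear regret.

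## 1 Introduction

In a multi-armed bandit, Thompson Sampling draws a plausible model of each arm and plays the arm that looks best under the draws. The draw expresses only what the player believes, and her preferences enter afterwards. This makes the method attractive for risk-averse problems, because one sampler can serve every attitude to risk.

A risk criterion usually involves several parameters of an arm, and it is convenient to sample them one at a time. Zhu and Tan (2020), hereafter ZT, do this for the mean and the variance of a Gaussian arm. The empirical mean and variance of a Gaussian sample are independent, so one might expect nothing to be lost. We ask: *what is the smallest regret of a sampler that treats the mean and the variance separately, and is it necessary to sample both?*

### 1.1 Related Work

Sani et al. (2012) formulated the mean-variance bandit, and Vakili and Zhao (2016) established its logarithmic regret order. ZT introduced MTS, VTS and MVTS and stated logarithmic upper bounds for all three. The survey of Tan et al. (2022) reports the bound for MVTS. Chang and Tan (2022) and Chang (2026) give asymptotic optimality results for Dirichlet-based samplers under general risk functionals. Those samplers draw a whole distribution at once, so the question of decoupling does not arise for them.

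For the expected reward, the general lower bounds are due to Lai and Robbins (1985) and Burnetas and Katehakis (1996). Honda and Takemura (2014) showed that Gaussian Thompson Sampling is optimal for some priors and has polynomial regret for others. We borrow their idea that a few misleading observations can starve the best arm. Phan et al. (2019) showed that small errors in the posterior can cause linear regret. These two papers are the closest to ours, but neither determines the best regret within a class of approximate samplers. Our upper bounds start from the decomposition of Agrawal and Goyal (2013), in the general form of Kveton et al. (2019).

### 1.2 Contributions

- **A lower bound for decoupled sampling.** We find the best regret constant available to regular decoupled samplers that are consistent at every risk tolerance (Theorem 1). Joint sampling does strictly better, and the ratio is unbounded over problems.
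- **A matching algorithm.** Independent draws from the two exact posterior marginals attain this constant on every instance and at every risk tolerance (Theorem 2).
- **The regret of MTS, VTS and MVTS.** We give exact asymptotics for MVTS and MTS and show that VTS has linear regret (Theorems 2, 3 and 5). It follows that Theorems 1–3 of ZT do not hold as stated.
- **A sharp repair of MTS.** If the variance estimate is clipped, sampling only the mean is consistent exactly when its sampling variance is inflated by at least $1+2/\rho^2$, where $\rho$ is the risk tolerance (Theorem 4).

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 states the results, Section 5 evaluates them on a standard instance, and Section 6 concludes. Complete proofs are in the supplementary material.

## 2 Problem formulation

There are $K\ge2$ arms. As in ZT, arm $i$ has law $\mathcal N(\mu_i,\sigma_i^2)$ with $(\mu_i,\sigma_i^2)\in\Theta=\mathbb R\times(0,1]$. For a risk tolerance $\rho\ge0$, its mean-variance is $\mathrm{MV}_i=\rho\mu_i-\sigma_i^2$. Arm 1 is the unique best arm. We write
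$$\Delta_i=\mathrm{MV}_1-\mathrm{MV}_i,\qquad \Gamma_{i,j}=\mu_i-\mu_j .$$
Let $T_{i,n}$ be the number of pulls of arm $i$ in $n$ rounds, and let $N_n=n-T_{1,n}$. The first $s$ rewards of arm $i$ have empirical mean $\hat\mu_{i,s}$ and empirical variance $\hat\sigma^2_{i,s}$, with divisor $s$.

**Definition 1.** Let $\hat\mu_n$ and $\hat\sigma_n^2$ be the empirical mean and variance of all $n$ collected rewards. The *expected regret* is
$$R_n=n\big(\mathrm{MV}_1-\mathbb E[\rho\hat\mu_n-\hat\sigma_n^2]\big).$$

The regret is governed by
$$Q_n=\sum_{i}T_{i,n}\Delta_i+\frac1n\sum_{i<j}T_{i,n}T_{j,n}\Gamma_{i,j}^2 .$$
The pseudo-regret of ZT counts each pair twice, so it is at least $Q_n$.

**Lemma 1.** Every policy satisfies
$$R_n\le\sum_{i\ge2}(\Delta_i+\Gamma_{1,i}^2)\,\mathbb ET_{i,n},\qquad |R_n-\mathbb EQ_n|\le1+2\max_i|\Gamma_{1,i}|\sqrt{\mathbb EN_n}.$$
In particular, if $\mathbb EN_n\to\infty$, then $R_n\sim\mathbb EQ_n$ and $R_n$ has the same order as $\mathbb EN_n$.

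**Definition 2.** A *sampler* is a sequence of probability kernels $\Pi_s(\cdot\mid m,v)$, $s\ge1$, for a pair $(\theta,V)\in\mathbb R\times[0,\infty)$. It is *decoupled* if $\theta$ and $V$ are independent under every $\Pi_s(\cdot\mid m,v)$.

A sampler and a tolerance $\rho$ define a policy. Each arm is first played once. In every later round, each arm $i$ independently draws
$$(\theta_i,V_i)\sim\Pi_s(\cdot\mid\hat\mu_{i,s},\hat\sigma_{i,s}^2),$$
where $s$ is its current count of pulls. An arm with the largest *index* $\rho\theta_i-V_i$ is played. Like a posterior, the sampler depends neither on $\rho$ nor on the round.

**Definition 3.** A sampler is *regular* if the following hold for every $\varepsilon>0$.

- **(R1)** For each $(\mu,\sigma^2)\in\Theta$, the draw $(\theta^{(s)},V^{(s)})$ based on $s$ observations from $\mathcal N(\mu,\sigma^2)$ satisfies $\sum_s\mathbb P(|\theta^{(s)}-\mu|+|V^{(s)}-\sigma^2|>\varepsilon)<\infty$.
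- **(R2)** $\Pi_s(\theta>m-\varepsilon,\ V<v+\varepsilon\mid m,v)>0$ for all $s,m,v$.

It is *consistent at $\rho$* if $\mathbb EN_n=o(n^a)$ for every $a>0$ and every instance with a unique best arm.

Condition (R1) says that the draws converge to the truth. Condition (R2) says that a draw can be nearly as favourable as the data.

## 3 Algorithms

### 3.1 Existing decoupled samplers

In the table, $\chi^2_{s+1}$ is a fresh chi-square variable.

| Sampler | $\theta$ | $V$ |
|---|---|---|
| MTS | $\mathcal N(m,1/s)$ | $v$ |
| VTS | $m$ | $(1+sv)/\chi^2_{s+1}$ |
| MVTS | $\mathcal N(m,1/s)$ | $(1+sv)/\chi^2_{s+1}$ |

ZT's pseudocode for MTS subtracts the unnormalized quantity $1+sv$, whereas their analysis subtracts $v$. We follow the analysis.

### 3.2 Sampling from the exact marginals

Put the flat prior on $\Theta$. The posterior density of the variance is
$$q_{s,v}(w)\propto w^{-(s-1)/2}e^{-sv/(2w)},\qquad 0<w\le1,$$
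and given $w$ the mean is $\mathcal N(m,w/s)$. On the null set where $q_{s,v}$ is improper, we use the uniform density.

> **Algorithm 1: Independent-Marginals Thompson Sampling (IMTS)**
>
> Play each arm once. In each later round:
> 1. For each arm $i$, with statistics $(s,m,v)$, draw $V_i$ and $V_i'$ independently from $q_{s,v}$.
> 2. Draw $\theta_i\sim\mathcal N(m,V_i'/s)$.
> 3. Play an arm maximizing $\rho\theta_i-V_i$ and update its statistics.

IMTS is decoupled. Taking $V_i'=V_i$ instead gives ordinary joint posterior sampling, which we call JTS and use as a benchmark.

We also consider clipped MTS, written $\mathrm{CMTS}_\kappa$ for $\kappa>0$. It draws $\theta\sim\mathcal N(m,\kappa/s)$ and sets $V=\min\{v,1\}$. All six samplers are regular (Section S-3).

## 4 Regret analysis

Let $h(x)=\frac12(x-1-\log x)$, so that
$$\mathrm{KL}\big(\mathcal N(\mu,v)\,\|\,\mathcal N(\mu+d,w)\big)=\frac{d^2}{2w}+h(v/w).$$
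The smallest divergence needed to move the mean of arm $i$ by $d$ is
$$a_i(d)=\min_{0<w\le1}\Big\{\frac{d^2}{2w}+h(\sigma_i^2/w)\Big\}=\begin{cases}\frac12\log(1+d^2/\sigma_i^2),&\sigma_i^2+d^2\le1,\\ h(\sigma_i^2)+d^2/2,&\text{otherwise.}\end{cases}$$
For $i\ge2$, let $\mathcal F_i=\{(d,w):d\ge0,\ 0<w\le1,\ \rho d+\sigma_i^2-w\ge\Delta_i\}$, and define
$$\mathcal K_i=\min_{\mathcal F_i}\Big\{\frac{d^2}{2w}+h\Big(\frac{\sigma_i^2}w\Big)\Big\},\quad
\mathcal J_i=\min_{\mathcal F_i}\Big\{a_i(d)+h\Big(\frac{\sigma_i^2}w\Big)\Big\},\quad
\mathcal M_i=\min_{\mathcal F_i}\Big\{\frac{d^2}2+h\Big(\frac{\sigma_i^2}w\Big)\Big\}.$$
The first is the usual Lai–Robbins information number. The second takes its place for decoupled samplers.

### 4.1 Regret analysis for general decoupled samplers

**Theorem 1.** Suppose a regular decoupled sampler is consistent at every $\rho\ge0$. Then, for every $\rho\ge0$ and every instance,
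$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\sum_{i=2}^K\frac{\Delta_i+\Gamma_{1,i}^2}{\mathcal J_i}.$$

**Remark 1 (The assumptions).** The two marginals may have any shape and may each depend on both statistics. They need not come from a prior or have exponential tails. The theorem does not cover samplers tuned to $\rho$ or to the round.

### 4.2 Regret analysis for IMTS, JTS and MVTS

**Theorem 2.** For every $\rho\ge0$ and every instance,
$$\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{i=2}^K\frac{\Delta_i+\Gamma_{1,i}^2}{I_i},$$
where $I_i=\mathcal J_i$ for IMTS, $I_i=\mathcal K_i$ for JTS, and $I_i=\mathcal M_i$ for MVTS.

Thus IMTS is asymptotically optimal in the class of Theorem 1, simultaneously for all instances and risk tolerances.

### 4.3 Regret analysis for MTS

**Theorem 3.** Let $\rho>0$, let arm 2 be a second-best arm, and set
$$p_n=\frac{\sigma_1}{e\sqrt{\pi\rho}\,(\log n)^{1/4}}\exp\Big(\frac{\rho^2/4-\Delta_2-\rho\sqrt{\log n}}{\sigma_1^2}\Big).$$
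Under MTS, $\mathbb EN_n\sim np_n$, so $R_n$ has order $np_n$. If the second-best arm is unique, then $R_n\sim\Delta_2\,np_n$.

**Remark 2 (The source of the regret).** The regret exceeds $n^a$ for every $a<1$ once $n$ is large. Almost all of it comes from runs in which the first two rewards of the best arm are far apart. Its estimated variance is then so large that it is not pulled a third time.

**Theorem 4.** For $\rho>0$, $\mathrm{CMTS}_\kappa$ is consistent at $\rho$ if and only if $\kappa\ge1+2/\rho^2$. In that case
$$\lim_{n\to\infty}\frac{R_n}{\log n}=\sum_{i=2}^K\frac{2\kappa\rho^2(\Delta_i+\Gamma_{1,i}^2)}{\Delta_i^2}.$$

### 4.4 Regret analysis for VTS

**Theorem 5.** Every regular sampler with $\theta=m$, including VTS, has $\liminf_n R_n/n>0$ for every $\rho>0$ and every instance.

**Remark 3 (The asymmetry).** A sampled mean can offset any error in the estimated variance. A sampled variance cannot be negative, so it can offset only a bounded error in the estimated mean.

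### 4.5 Comparisons

**Proposition 1.** Let $\rho>0$ and $i\ge2$.

1. $\mathcal M_i\le\mathcal J_i<\mathcal K_i$, and the first inequality is strict unless $\sigma_i^2=1$.
2. The ratio $\mathcal K_i/\mathcal J_i$ is unbounded over instances and risk tolerances.
3. As $\Delta_i\to0$ with $\rho$ and $\sigma_i$ fixed,
$$\mathcal K_i\sim\mathcal J_i\sim\frac{\Delta_i^2}{2\rho^2\sigma_i^2+4\sigma_i^4},\qquad \mathcal M_i\sim\frac{\Delta_i^2}{2\rho^2+4\sigma_i^4}.$$

Independence therefore always has a price when $\rho>0$, although the relative price vanishes for small gaps. The additional loss of MVTS persists for small gaps whenever $\sigma_i^2<1$.

**The bounds of ZT for MTS and VTS.** Take $\rho=1$ and arms $\mathcal N(1,\frac12)$ and $\mathcal N(0,1)$. This instance meets the hypotheses of Theorems 1 and 2 of ZT, but our Theorems 3 and 5 rule out logarithmic regret. The discrepancy arises in their Lemmas S-7 and S-10. There, an event concerning the plug-in estimate is given conditional probability at least $1/2$, although the history determines whether it occurs.

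**The bound of ZT for MVTS.** Take $\rho=1$ and arms $\mathcal N(0,\frac12)$ and $\mathcal N(\frac12-\delta,1)$. As $\delta\downarrow0$, the constant in their Theorem 3 tends to 4, whereas the true constant is asymptotic to $3/(2\delta^2)$. Their constant is a valid upper bound when arm 1 has both the largest mean and the smallest variance, because then $\mathcal M_i\ge\min\{\Gamma_{1,i}^2/2,\ h(\sigma_i^2/\sigma_1^2)\}$.

### 4.6 Proof sketch of Theorem 1

Generate the reward sequences of all arms in advance, and let $\mathcal X$ be the $\sigma$-field they generate. Put
$$G_{i,s}(c)=\Pi_s(\rho\theta-V>c\mid\hat\mu_{i,s},\hat\sigma_{i,s}^2).$$
Call a round after the first $K$ *$c$-low* if all its indices are at most $c$.

**Lemma 2.** Fix $c$ and an arm $j$. Conditionally on $\mathcal X$:

- **(a)** The expected number of $c$-low rounds up to time $n$ in which arm $j$ has count $s$ is at most $\min\{n,1/G_{j,s}(c)-1\}$.
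- **(b)** The expected number of rounds up to time $n$ in which arm $j$ is played with index above $c$ is at most $\sum_s\min\{1,nG_{j,s}(c)\}$.
- **(c)** With probability at least $\prod_sG_{j,s}(c)$, no round is ever $c$-low.

If the sampler is regular and $c<\mathrm{MV}_j$, the product in (c) is positive with positive probability.

Say that a sequence $(g_s)$ of nonnegative random variables has *cost at most $r$* if, for every $r'>r$,
$$\mathbb P\Big(\min_{s\le S}g_s\ge e^{-r'S}\Big)\to1\qquad(S\to\infty).$$
Bounds on costs add when sequences are multiplied.

**Lemma 3.** Let a regular sampler be consistent at $\rho$, and let arm $i$ have law $P$. Let $P'$ be a Gaussian law with parameters in $\Theta$, with variance below 1 if $\rho=0$. For every $c<\mathrm{MV}(P')$, the sequence $(G_{i,s}(c))_s$ has cost at most $\mathrm{KL}(P\|P')$.

**Lemma 4.** For a regular sampler, suppose $c>\mathrm{MV}_1$ and $(G_{i,s}(c))_s$ has cost at most $r\ge0$. Then $\mathbb P(T_{i,n}\ge(\log n)/r')\to1$ for every $r'>r$.

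At a large risk tolerance, Lemma 3 forces a heavy upper tail on $\theta$. At tolerance zero, it forces a heavy lower tail on $V$. The joint posterior produces large means together with large variances, which the index penalizes. A decoupled sampler must also pair large means with small variances. Lemma 4 converts this excess optimism into pulls.

## 5 Numerical illustration

We evaluate the formulas, without simulation, on the 15-arm instance used by ZT, with $\rho=1$. The best arm is $\mathcal N(0.55,0.24)$ and the second-best is $\mathcal N(0.41,0.14)$. For the latter,
$$1/\mathcal K_2\approx210,\qquad 1/\mathcal J_2\approx221,\qquad 1/\mathcal M_2\approx1300.$$
Independence costs about 5% more pulls of this arm, while MVTS asymptotically pulls it almost six times as often as IMTS does.

At their horizon $n=30{,}000$, the formula in Theorem 3 gives $p_n\approx2\times10^{-7}$. This is consistent with the failure of MTS not appearing in their 500 runs.

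## 6 Conclusion

Decoupled Thompson Sampling has its own optimal regret constant. It is strictly worse than the Lai–Robbins constant when $\rho>0$, and the product of the exact marginals attains it. Sampling only the mean can be made to work at a given positive risk tolerance. Sampling only the variance cannot.

Our results are asymptotic and concern Gaussian arms. The analysis of IMTS uses a negative dependence specific to the Gaussian posterior. It remains open which other models allow independent marginals without losing consistency.

---

# Supplementary Material

The letters $C$ and $b$ denote positive constants that do not depend on $s$ or $n$. We write $\bar\Phi$ for the standard normal tail and use
$$2\bar\Phi(x)\le e^{-x^2/2},\qquad 1/\bar\Phi(x)\le C(1+x)e^{x^2/2}\qquad(x\ge0).$$
Let $X_{i,l}$ be the $l$-th reward of arm $i$, and let $Y_{i,s}=\rho\hat\mu_{i,s}-\hat\sigma^2_{i,s}$. Since the empirical mean minimizes the sum of squared deviations,
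$$sY_{i,s}\ge\sum_{l\le s}\big(\rho X_{i,l}-(X_{i,l}-\mu_i)^2\big).\tag{S1}$$
The summands are i.i.d. with mean $\mathrm{MV}_i$.

## S-1 Proof of Lemma 1

Let $A_t$ and $X_t$ be the arm and reward in round $t$. Put $B=\sum_t(\mu_{A_t}-\mu_1)$ and $W=\sum_t(X_t-\mu_{A_t})$. Then
$$n\hat\sigma_n^2=\sum_t(X_t-\mu_1)^2-(B+W)^2/n.$$
Taking expectations gives, as in Lemma 2 of Vakili and Zhao (2016),
$$R_n=\sum_i(\Delta_i+\Gamma_{1,i}^2)\,\mathbb ET_{i,n}-\mathbb E(B+W)^2/n.$$
This proves the first inequality. Also,
$$Q_n=\sum_i(\Delta_i+\Gamma_{1,i}^2)T_{i,n}-\frac{B^2}n,\qquad B^2\le N_n\sum_iT_{i,n}\Gamma_{1,i}^2.\tag{S2}$$
Hence $R_n-\mathbb EQ_n=-\mathbb E(2BW+W^2)/n$. We have $\mathbb EW^2\le n$ and $B^2\le nN_n\max_i\Gamma_{1,i}^2$, so Cauchy–Schwarz gives the second inequality. The last assertion follows from $N_n\min_{i\ge2}\Delta_i\le Q_n\le CN_n$. ∎

## S-2 Proof of Theorem 1

### S-2.1 Proofs of the lemmas

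*Proof of Lemma 2.* Condition on $\mathcal X$. In each round, draw the indices of the other arms first, and call the round a trial if all of them are at most $c$. For each $s$, take the indices of arm $j$ in trials at count $s$ from a separate i.i.d. list. This does not change the law of the process.

Every $c$-low round is a trial. When an entry above $c$ is used, arm $j$ is played and leaves count $s$ for good. The number of $c$-low rounds at count $s$ is therefore at most the number of entries preceding the first entry above $c$. This number has mean $1/G_{j,s}(c)-1$, which proves (a). If the first entry of every list exceeds $c$, no round is $c$-low, which proves (c).

Arm $j$ is played at most once at count $s$. By a union bound, it draws an index above $c$ at that count within $n$ rounds with probability at most $nG_{j,s}(c)$. This proves (b).

Finally, let $c<\mathrm{MV}_j$. By (R1), $\sum_s(1-G_{j,s}(c))<\infty$ almost surely. A random walk with positive drift stays positive forever with positive probability. So (S1) gives $\mathbb P(Y_{j,s}>c\text{ for all }s)>0$. On this event every factor is positive by (R2), and hence so is the product. ∎

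*Proof of Lemma 3.* Fix $\mathrm{KL}(P\|P')<r_1<r_2<r_3$. Let $E_S$ be the event $\{\min_{s\le S}G_{i,s}(c)<e^{-r_3S}\}$, viewed as a set of sequences of $S$ rewards. Suppose that $P^{\otimes S}(E_S)\ge\delta>0$ for infinitely many $S$. By the law of large numbers, the log-likelihood ratio is at most $r_1S$ with $P$-probability tending to one. For large such $S$, therefore,
$$P'^{\otimes S}(E_S)\ge\tfrac\delta2e^{-r_1S}.$$

Consider a new instance in which arm 1 has law $P'$ and all other arms have mean-variance in $(c,\mathrm{MV}(P'))$. Such arms are obtained by slightly lowering the mean of $P'$ if $\rho>0$, or raising its variance if $\rho=0$. By Lemma 2, there is $\eta>0$ such that $\prod_sG_{2,s}(c)\ge\eta$ with probability at least $\eta$. This event is independent of the rewards of arm 1.

Suppose it occurs and the rewards of arm 1 lie in $E_S$. Choose $s\le S$ with $G_{1,s}(c)<e^{-r_3S}$, and let $n=\lceil e^{r_2S}\rceil$. For large $S$, the following hold together with conditional probability at least $\eta-ne^{-r_3S}\ge\eta/2$:

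- no round is $c$-low;
- up to time $n$, arm 1 never draws an index above $c$ at count $s$.

In that case $T_{1,n}\le s$. Consequently
$$\mathbb EN_n\ge\tfrac14\delta\eta^2(n-S)e^{-r_1S}\ge b\,n^{1-r_1/r_2}$$
for infinitely many $n$. This contradicts consistency. ∎

*Proof of Lemma 4.* Fix $r<r''<r'$ and put $S=\lfloor(\log n)/r'\rfloor$. By Lemma 2(b), the expected number of rounds with winning index above $c$ is at most
$$\sum_j\sum_s\min\{1,n\,\mathbb EG_{j,s}(c)\}.$$
This is $o(n)$ by (R1) and dominated convergence.

With probability tending to one, $\min_{s\le S}G_{i,s}(c)\ge e^{-r''S}$. On that event, Lemma 2(a) bounds the conditional expected number of $c$-low rounds in which arm $i$ has count at most $S$ by $Sn^{r''/r'}=o(n)$.

If $T_{i,n}\le S$, these two kinds of rounds account for all $n-K$ rounds after initialization. Markov's inequality gives $\mathbb P(T_{i,n}\le S)\to0$. ∎

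### S-2.2 Combining the two marginals

Fix $\rho$, an instance and $i\ge2$. Let $(d,w)$ attain $\mathcal J_i$, and take $0<\delta<w/2$. Below, $\Pi_s$ is evaluated at the statistics of arm $i$.

First apply Lemma 3 at tolerance $\rho'=2/\delta$, with threshold $c'=\rho'(\mu_i+d)$. Let $P'$ have mean $\mu_i+d+\delta$ and the variance attaining $a_i(d+\delta)$. Its mean-variance at tolerance $\rho'$ is at least $c'+1$. Since $V\ge0$, the inequality $\rho'\theta-V>c'$ implies $\theta>\mu_i+d$. Thus
$$\Pi_s(\theta>\mu_i+d)\ \text{ has cost at most }\ a_i(d+\delta).$$

Next apply Lemma 3 at tolerance zero, with $P'=\mathcal N(\mu_i,w-2\delta)$ and threshold $-(w-\delta)$. This shows that
$$\Pi_s(V<w-\delta)\ \text{ has cost at most }\ h\big(\sigma_i^2/(w-2\delta)\big).$$

Return to tolerance $\rho$ and put $c=\rho(\mu_i+d)-w+\delta$, which exceeds $\mathrm{MV}_1$. Because the sampler is decoupled, $G_{i,s}(c)$ is at least the product of these two probabilities. Its cost is at most the sum of the two bounds, which tends to $\mathcal J_i$ as $\delta\downarrow0$. By Lemma 4,
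$$\mathbb P\big(T_{i,n}\ge(\log n)/r\big)\to1\qquad\text{for every }r>\mathcal J_i.$$

By (S2),
$$Q_n\ge\sum_{i\ge2}T_{i,n}\big(\Delta_i+(1-N_n/n)\Gamma_{1,i}^2\big).\tag{S3}$$
All terms are nonnegative, and $N_n/n\to0$ in probability by consistency. Fatou's lemma and Lemma 1 complete the proof. ∎

## S-3 Proof of Theorem 2

### S-3.1 A criterion for the exact constant

**Lemma S-1.** Suppose a regular sampler has the following properties on a given instance.

- **(i)** For each $i\ge2$ there is a function $I_i$, positive and continuous at $\mathrm{MV}_1$, such that for all $c$ near $\mathrm{MV}_1$ and every sequence $(m_s,v_s)\to(\mu_i,\sigma_i^2)$,
$$-\tfrac1s\log\Pi_s(\rho\theta-V>c\mid m_s,v_s)\to I_i(c).$$
Moreover, $G_{i,s}(c)>0$ almost surely for these $c$ and all $s$.
- **(ii)** $\sum_s\mathbb E[1/G_{1,s}(c)-1]<\infty$ for every $c<\mathrm{MV}_1$.

Then $R_n/\log n\to\sum_{i\ge2}(\Delta_i+\Gamma_{1,i}^2)/I_i(\mathrm{MV}_1)$.

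*Proof.* Take $c$ slightly below $\mathrm{MV}_1$ and $0<r<I_i(c)$. There are a neighbourhood $U$ of $(\mu_i,\sigma_i^2)$ and an $s_0$ such that $G_{i,s}(c)\le e^{-rs}$ whenever $s\ge s_0$ and the statistics lie in $U$. Otherwise some sequence would violate (i). The statistics lie outside $U$ with probability at most $Ce^{-bs}$. Lemma 2(a) for arm 1 and Lemma 2(b) for arm $i$ give
$$\mathbb ET_{i,n}\le1+\sum_s\mathbb E\Big[\frac1{G_{1,s}(c)}-1\Big]+\sum_s\mathbb E\min\{1,nG_{i,s}(c)\}\le\frac{\log n}r+O(1).$$
Let $r\uparrow I_i(c)$ and $c\uparrow\mathrm{MV}_1$. Lemma 1 gives the upper bound.

For $c$ slightly above $\mathrm{MV}_1$, property (i) and the strong law show that $(G_{i,s}(c))_s$ has cost at most $I_i(c)$. Lemma 4, (S3) and Lemma 1 give the lower bound as $c\downarrow\mathrm{MV}_1$. ∎

### S-3.2 Regularity and property (i)

Let $(m_s,v_s)\to(\mu_i,\sigma_i^2)\in\Theta$. The JTS density on $\Theta$ is proportional to $e^{-sD_s}$, where
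$$D_s(\theta,w)=\frac{(\theta-m_s)^2}{2w}+h(v_s/w).$$
These functions converge locally uniformly to the corresponding function $D$ at $(\mu_i,\sigma_i^2)$, which vanishes only at that point. For each level, their sublevel sets eventually lie in one compact subset of $\Theta$. Also $\int_\Theta e^{-D_s}\le\sqrt{2\pi}$.

It follows that the normalizing constant is $e^{o(s)}$, and that for closed $F$,
$$\int_Fe^{-sD_s}\le\sqrt{2\pi}\,e^{-(s-1)\inf_FD_s},\qquad \liminf_s\inf_FD_s\ge\inf_FD.$$
Integrating over small neighbourhoods gives the matching lower bound for open sets. So JTS satisfies a large deviation principle with rate $D$.

We use two standard facts about good rate functions on Polish spaces (Dembo and Zeitouni, 1998, Section 4.2). The rate of a marginal is the minimum over the other coordinate, and the rates of independent coordinates add. Thus IMTS has rate
$$a_i(\theta-\mu_i)+h(\sigma_i^2/w).$$
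By Cramér's theorem, $\chi^2_{s+1}/s$ has rate $h$. So MVTS has rate $(\theta-\mu_i)^2/2+h(\sigma_i^2/w)$ on $\mathbb R\times(0,\infty)$.

Each of the three rates is continuous and has compact sublevel sets. Let $I_i(c)$ be its minimum over $\{\rho\theta-w\ge c\}$. Lowering $w$ slightly shows that the infimum over $\{\rho\theta-w>c\}$ is the same, and that $I_i$ is right-continuous. Compactness gives left-continuity. The values at $\mathrm{MV}_1$ are $\mathcal K_i$, $\mathcal J_i$ and $\mathcal M_i$, respectively. The sampling densities are positive on $\Theta$, so (i) and (R2) hold.

Each rate is bounded away from zero outside any neighbourhood of the true parameters. The neighbourhood argument in Lemma S-1 therefore gives (R1), with exponentially small terms. For MTS, VTS and $\mathrm{CMTS}_\kappa$, (R2) is immediate, and Gaussian and chi-square tail bounds give (R1), again with exponentially small terms.

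### S-3.3 Property (ii) for JTS and IMTS

By translation, assume $\mu_1=0$. Choose $\varepsilon>0$ with $(1+\rho)\varepsilon<\mathrm{MV}_1-c$. Put $w'=\sigma_1^2+\varepsilon$ and $A=\{\theta\ge-\varepsilon,\ w\le w'\}$. Then $G_{1,s}(c)\ge\Pi_s(A)$.

**JTS.** Let $p$ be the posterior probability of $A$. Let $L(\vartheta)$ be the likelihood of the first $s$ rewards at $\vartheta=(\theta,w)$, and let $\vartheta_1=(0,\sigma_1^2)$. By Fubini's theorem,
$$\mathbb E\Big[\frac1p-1\Big]=\int_{\Theta\setminus A}\mathbb E_\vartheta\bigg[\frac{L(\vartheta_1)}{\int_{A\cap\Theta}L}\bigg]\,d\vartheta.\tag{S4}$$

Put $H=1+\frac1s\sum_lX_{1,l}^2$ and fix $\vartheta_0=(\theta_0,w_0)\in A\cap\Theta$. The square $[\theta_0,\theta_0+r]\times[w_0-r,w_0]$, with $r=w_0/(2sH)$, lies in $A\cap\Theta$. On it, $|\nabla\log L|\le CsH$. Hence
$$\int_{A\cap\Theta}L\ge b\,L(\vartheta_0)/(sH)^2.$$
Use this both at $\vartheta_1$ and at a second point $\vartheta_0$, and write $\Lambda=L(\vartheta_1)/L(\vartheta_0)$. The ratio in (S4) is then at most $C(sH)^2\min\{1,\Lambda\}$. Since $\mathbb E_\vartheta H^4\le C(1+\theta^2)^4$, Cauchy–Schwarz bounds the integrand by
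$$Cs^2(1+\theta^2)^2\big(\mathbb E_\vartheta\Lambda^\lambda\big)^{1/2}\qquad(0<\lambda\le1).$$
We cover $\Theta\setminus A$ by two regions.

*The region $\theta<-\varepsilon$.* Take $\vartheta_0=(-\varepsilon,\sigma_1^2)$ and $\lambda=\sigma_1^2/2$. Then
$$\mathbb E_\vartheta\Lambda^\lambda=\exp\Big(s\Big(\frac{\varepsilon\theta}2+\frac{\varepsilon^2}4+\frac{\varepsilon^2w}8\Big)\Big)\le e^{-s\varepsilon|\theta|/8}.$$

*The region $w>w'$.* This is empty unless $w'<1$. Take $\vartheta_0=(0,w')$, $\lambda=\frac12$ and $k=\frac14(1/\sigma_1^2-1/w')$. Then
$$\mathbb E_\vartheta\Lambda^\lambda=\bigg[\frac{(w'/\sigma_1^2)^{1/4}}{\sqrt{1+2kw}}\,e^{-k\theta^2/(1+2kw)}\bigg]^s\le q^se^{-sk\theta^2/(1+2k)}.$$
Here $q=(w'/\sigma_1^2)^{1/4}(1+2kw')^{-1/2}$. It is the Hellinger affinity of two distinct Gaussian laws, so $q<1$.

Integrating over the two regions gives $\mathbb E[1/p-1]\le Cs^2e^{-bs}$.

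**IMTS.** Now $\Pi_s(A)=p_\theta p_V$, where $p_\theta$ and $p_V$ are the posterior probabilities of $\{\theta\ge-\varepsilon\}$ and $\{w\le w'\}$. Both are at least $p$, so $1-p_\theta p_V\le2(1-p)$.

If $\hat\mu_{1,s}\ge-\varepsilon$, then $p_\theta\ge\frac12$ and $p_\theta p_V\ge p/2$. Otherwise, the conditional probability of $\{\theta\ge-\varepsilon\}$ given $w$ is increasing in $w$, while $\mathbf 1\{w\le w'\}$ is nonincreasing. Their covariance is nonpositive, so $p_\theta p_V\ge p$. In both cases,
$$\frac1{p_\theta p_V}-1\le4\Big(\frac1p-1\Big).$$
Thus (ii) for IMTS follows from the bound for JTS.

### S-3.4 Property (ii) for MVTS

**Lemma S-2.** Suppose $\mathbb P(Z_s>z)\le C(1+z)e^{-z^2/2}$ for all $s$ and $z\ge0$. Then, for each $\varepsilon>0$, $\mathbb E[1/\bar\Phi(Z_s-\varepsilon\sqrt s)-1]$ is finite and exponentially small in $s$.

*Proof.* Put $a=\varepsilon\sqrt s$ and $u_k=k\varepsilon/2$. The event $\{Z_s\le a/2\}$ contributes at most $e^{-a^2/8}$. On $\{a/2+u_k<Z_s\le a/2+u_{k+1}\}$ we have $Z_s-a\le u_k$. These events contribute at most
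$$\sum_{k\ge0}\frac{\mathbb P(Z_s>a/2+u_k)}{\bar\Phi(u_k)}\le C\sum_{k\ge0}(1+a+u_k)^2e^{-a^2/8-au_k/2}\le C(1+a)^2e^{-a^2/8}.\qquad∎$$

For MVTS, again write $\Pi_s(A)=p_\theta p_V$. The factors are functions of $\hat\mu_{1,s}$ and $\hat\sigma_{1,s}^2$, respectively, so they are independent. It suffices to show that each reciprocal has expectation at most $1+Ce^{-bs}$. For $p_\theta$, this is Lemma S-2 with $Z_s=-\sqrt s\,\hat\mu_{1,s}$, because $\sigma_1\le1$.

For $p_V$, put $U=s\hat\sigma^2_{1,s}$, so that
$$p_V=\mathbb P\big(\chi^2_{s+1}\ge(1+U)/w'\mid U\big).$$
Fix $w''\in(\sigma_1^2,w')$. On $\{U<sw''\}$, $p_V$ is at least a positive deterministic number equal to $1-O(e^{-bs})$. This covers $s=1$.

For $s\ge2$, let $f_k$ be the $\chi_k^2$ density. We use $\mathbb P(\chi^2_{s+1}\ge y)\ge2f_{s+1}(y)$ and
$$\frac{f_{s-1}(x)}{f_{s+1}(y)}=\frac{s-1}x\Big(\frac xy\Big)^{(s-1)/2}e^{-(x-y)/2}.$$
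Take $x=u/\sigma_1^2$ and $y=(1+u)/w'$, and integrate over $u\ge sw''$. This gives
$$\mathbb E\big[1/p_V;\ U\ge sw''\big]\le C\Big(\frac{w'}{\sigma_1^2}\Big)^{s/2}\exp\Big(-\frac{sw''}2\Big(\frac1{\sigma_1^2}-\frac1{w'}\Big)\Big).$$
At $w''=w'$ the right side would equal $Ce^{-sh(w'/\sigma_1^2)}$. It is therefore exponentially small when $w''$ is close enough to $w'$. This proves (ii), and Lemma S-1 yields Theorem 2. ∎

## S-4 Proof of Theorem 3

Write $\sigma=\sigma_1$ and $\ell=\rho\sqrt{\log n}$. For MTS,
$$G_{i,s}(c)=\bar\Phi\big(\sqrt s\,(c-Y_{i,s})/\rho\big).$$

### S-4.1 The first two rewards

The variable $\hat\sigma_{1,2}^2$ has the law of $\sigma^2\chi_1^2/2$. Its tail at $y$ is at most $e^{-y/\sigma^2}$ and is asymptotic to $\sigma(\pi y)^{-1/2}e^{-y/\sigma^2}$. It is independent of $\hat\mu_{1,2}$, and
$$\mathbb Ee^{-\rho\hat\mu_{1,2}/\sigma^2}=e^{(\rho^2/4-\rho\mu_1)/\sigma^2}.$$
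Conditioning on $\hat\mu_{1,2}$ gives, for fixed $c$ and $x$ and all real $y$,
$$\mathbb P(c-Y_{1,2}\ge y)\le Ce^{-y/\sigma^2},\qquad \mathbb P(Y_{1,2}\le\mathrm{MV}_2+x-\ell)\sim e^{x/\sigma^2}p_n.\tag{S5}$$
For the second statement, use dominated convergence on $\{|\rho\hat\mu_{1,2}|\le\ell/2\}$. The complement has probability $O(e^{-b\ell^2})=o(p_n)$.

### S-4.2 Upper bound

Let $c=\mathrm{MV}_2+\varepsilon$ with $0<\varepsilon<\Delta_2$. For $i\ge2$, $\mathbb EG_{i,s}(c)\le Ce^{-bs}$. Lemma 2 therefore gives
$$\mathbb EN_n\le O(\log n)+\sum_s\mathbb E\min\{n,1/G_{1,s}(c)-1\}.$$

*The term $s=2$.* Put $D=c-Y_{1,2}$. By (S5), the event $\{D\ge\ell-\varepsilon\}$ contributes at most $(e^{2\varepsilon/\sigma^2}+o(1))np_n$. The event $\{D<0\}$ contributes at most 1.

Suppose $D\ge0$ and $\ell-(k+1)\varepsilon\le D<\ell-k\varepsilon$ for some $k\ge1$. Then $D^2\le\ell^2-k\varepsilon\ell$, so $1/G_{1,2}(c)\le C\ell ne^{-k\varepsilon\ell/\rho^2}$. By (S5), these events contribute at most
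$$C\ell ne^{-\ell/\sigma^2}\sum_{k\ge1}e^{-k\varepsilon(\ell/\rho^2-1/\sigma^2)}=o(np_n).$$

*The terms $s\ne2$.* Their sum is at most
$$n^{0.9}\sum_s\mathbb E[1-G_{1,s}(c)]+n\sum_{s\ne2}\mathbb P\big(G_{1,s}(c)<n^{-0.9}\big).$$
The first part is $O(n^{0.9})=o(np_n)$. For large $n$, the event in the second part implies $s(c-Y_{1,s})\ge\ell\sqrt{1.7s}$. For $s=1$, this has probability $O(n^{-b})$, because $Y_{1,1}$ is Gaussian. For general $s$, (S1) bounds its probability by
$$\varphi(\lambda)^se^{-\lambda\ell\sqrt{1.7s}},\qquad\varphi(\lambda)=\mathbb Ee^{\lambda(c-\rho X_{1,1}+(X_{1,1}-\mu_1)^2)}.$$
Here $\varphi$ is finite on $[0,1/(2\sigma^2))$. Since $c<\mathrm{MV}_1$, there is $\lambda_0>0$ with $\varphi(\lambda_0)<1$.

Choose $s_1\ge3$ with $\lambda_0\sqrt{1.7s_1}\ge2/\sigma^2$. The probabilities with $s\ge s_1$ sum to $O(e^{-2\ell/\sigma^2})$. For $3\le s<s_1$, take $\lambda=0.49/\sigma^2$. Since $0.49\sqrt{5.1}>1.1$, these probabilities are $O(e^{-1.1\ell/\sigma^2})$. Both bounds are $o(p_n)$.

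Letting $\varepsilon\downarrow0$ gives $\mathbb EN_n\le(1+o(1))np_n$.

### S-4.3 Lower bound

Now let $c=\mathrm{MV}_2-\varepsilon$ and $c_n=c-\ell/2$, and put
$$E_n=\{Y_{1,2}\le c-\ell\},\qquad\Sigma(x)=\sum_s\big(1/G_{2,s}(x)-1\big).$$
For $x<\mathrm{MV}_2$, $\Sigma(x)$ is almost surely finite, by (R1) and the positivity of $G_{2,s}(x)$. Dominated convergence gives $\Sigma(c_n)\to0$ almost surely.

A third pull of arm 1 requires a round, with arm 1 at count 2, of one of three kinds:

1. Its index exceeds $c$.
2. The round is $c_n$-low.
3. The round is $c$-low and its index exceeds $c_n$.

On $E_n$, given the past and that the round is $c$-low, its index exceeds $c_n$ with probability at most $2G_{1,2}(c_n)$. Lemma 2(a), applied to arm 2, shows that on $E_n$,
$$\mathbb P(T_{1,n}>2\mid\mathcal X)\le n\bar\Phi\big(\sqrt{2\log n}\big)+\Sigma(c_n)+2\bar\Phi\big(\sqrt{(\log n)/2}\big)\Sigma(c).$$
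The right side tends to zero almost surely and is independent of $E_n$. Truncating it at 1 and taking expectations gives $\mathbb P(T_{1,n}\le2\mid E_n)\to1$.

By (S5), $\mathbb P(E_n)\sim e^{-\varepsilon/\sigma^2}p_n$. Letting $\varepsilon\downarrow0$ proves $\mathbb EN_n\sim np_n$.

### S-4.4 The regret constant

Suppose the second-best arm is unique. Choose $x<\mathrm{MV}_2$ exceeding $\mathrm{MV}_j$ for all $j\ge3$. By Lemma 2,
$$\mathbb E\Big[\sum_{j\ge3}T_{j,n}\,\Big|\,\mathcal X\Big]\le K+\Sigma(x)+\sum_{j\ge3}\sum_s\min\{1,nG_{j,s}(x)\}.$$
The right side is almost surely $o(n)$ and is independent of $E_n$. Thus, conditionally on $E_n$, $T_{2,n}/n\to1$ in probability. It follows that $\mathbb E[Q_n;E_n]\sim\Delta_2n\,\mathbb P(E_n)$. On the complement,
$$\mathbb E[Q_n;E_n^c]\le C\,\mathbb E[N_n;E_n^c]=C\big(1-e^{-\varepsilon/\sigma^2}+o(1)\big)np_n,$$
with $C$ independent of $\varepsilon$. Let $\varepsilon\downarrow0$ and apply Lemma 1. ∎

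## S-5 Proof of Theorem 4

Put $\tau^2=\kappa\rho^2$. By the Gaussian tail estimates, the limit in property (i) of Lemma S-1 holds for every $c>\mathrm{MV}_i$, with
$$I_i(c)=\frac{(c-\mathrm{MV}_i)^2}{2\tau^2}.$$

*Necessity.* Apply Lemma 3 to $P=\mathcal N(0,1)$ and $P'=\mathcal N(\rho x,1-2x)$ for small $x>0$. Their mean-variances differ by $(\rho^2+2)x$. Letting $c\uparrow\mathrm{MV}(P')$ gives
$$\frac{(\rho^2+2)^2x^2}{2\tau^2}\le\mathrm{KL}(P\|P')=\frac{(\rho^2+2)x^2}2+O(x^3).$$
Letting $x\downarrow0$ yields $\tau^2\ge\rho^2+2$.

*Sufficiency.* Suppose $\tau^2\ge\rho^2+2$. The function $y\mapsto h(y/\sigma_1^2)$ has second derivative at least $\frac12$ on $(0,1]$. For $\sigma_1^2\le y\le1$, Chernoff's bound therefore gives
$$\mathbb P(\hat\sigma_{1,s}^2>y)\le e^{-sh(y/\sigma_1^2)}\le e^{-s(y-\sigma_1^2)^2/4}.$$
So $\xi_s=\sqrt s\,(\min\{\hat\sigma^2_{1,s},1\}-\sigma_1^2)$ satisfies $\mathbb P(\xi_s>z)\le e^{-z^2/4}$ for all $z\ge0$. Integrating this tail gives $\mathbb Ee^{\lambda\xi_s}\le(1+4\lambda)e^{\lambda^2}$ for $\lambda\ge0$.

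Put $Z_s=\big(\rho\sqrt s\,(\mu_1-\hat\mu_{1,s})+\xi_s\big)/\tau$. The two summands are independent, so
$$\mathbb P(Z_s>z)\le e^{-z^2}\,\mathbb Ee^{zZ_s}\le(1+4z/\tau)e^{-z^2/2}.$$
For $c<\mathrm{MV}_1$, we have $G_{1,s}(c)=\bar\Phi(Z_s-\varepsilon\sqrt s)$ with $\varepsilon=(\mathrm{MV}_1-c)/\tau$. Lemma S-2 gives property (ii), and Lemma S-1 completes the proof. ∎

## S-6 Proof of Theorem 5

Fix $c<\mathrm{MV}_2$. The event $\{\rho X_{1,1}\le c\}$ has positive probability. On it, $G_{1,1}(c)=0$, because $V\ge0$. If in addition no round is $c$-low, arm 1 is never played again. By Lemma 2 and the independence of the arms,
$$\mathbb P(T_{1,n}=1\text{ for all }n\ge K)\ge\mathbb P(\rho X_{1,1}\le c)\;\mathbb E\prod_sG_{2,s}(c)>0.$$
Thus $\mathbb EN_n$ grows linearly, and Lemma 1 applies. ∎

## S-7 Proof of Proposition 1

Write $v=\sigma_i^2$.

*Part 1.* The definition of $a_i$ gives $d^2/2\le a_i(d)\le d^2/(2v)$. The first inequality is strict when $d>0$ and $v<1$, and it is an equality when $v=1$.

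The functions $a_i(d)$ and $h(v/w)$ have zero derivative only at $d=0$ and $w=v$, respectively. Every minimizer for $\mathcal J_i$ therefore has $d>0$ and $w<v$. Indeed, if one coordinate closed the whole gap, moving a small part of it to the other would save at first order and cost only at second order. This proves the comparison with $\mathcal M_i$.

By the same argument, a minimizer $(d,w)$ for $\mathcal K_i$ has $d>0$. If $w<v$, then $a_i(d)<d^2/(2w)$, so $\mathcal J_i<\mathcal K_i$. If $w\ge v$, then $(d,v)\in\mathcal F_i$ but is not a minimizer for $\mathcal J_i$. Hence $\mathcal J_i<a_i(d)\le\mathcal K_i$.

*Part 2.* For $x>1$, take $v=1/(1+x^2)$, $\rho=\sqrt v$, and two arms of variance $v$ whose means differ by $x\sqrt v$. Then $\Delta_i=xv$, and
$$\mathcal J_i\le a_i(x\sqrt v)=\tfrac12\log(1+x^2),\qquad\mathcal K_i\ge\inf_{w>0}\frac{((x-1)v+w)^2}{2vw}=2(x-1).$$
The ratio tends to infinity with $x$.

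*Part 3.* As $\Delta_i\to0$, all minimizers tend to $(0,v)$. With $y=v-w$, each objective equals
$$(1+o(1))\Big(\frac{d^2}{2u}+\frac{y^2}{4v^2}\Big)$$
near that point, where $u=v$ for $\mathcal K_i$ and $\mathcal J_i$, and $u=1$ for $\mathcal M_i$. The minimum of this quadratic form subject to $\rho d+y\ge\Delta_i$ is $\Delta_i^2/(2\rho^2u+4v^2)$, attained with $d,y>0$. ∎
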